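# Boundary singularities of nonconvex bodies with smooth metric projection in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known converses of Holmes' theorem recover the smoothness of a boundary from that of the metric projection under an invertibility condition on its derivative. We determine what happens without that condition. Suppose that the projection onto a prox-regular subset of a Hilbert space is $\mathcal C^\infty$ near one point of a truncated normal ray. We show that, at the foot of the ray, either the set is a body with $\mathcal C^\infty$ boundary, or it is a body of exact Hölder class $\mathcal C^{1,1/m}$ for an odd integer $m\ge3$, or its distance from the supporting half-space at small scales $\rho$ exceeds every power $\rho^{1+\varepsilon}$. In particular, for such a body, a $\mathcal C^{1,\gamma}$ boundary with $\gamma>1/3$ is automatically smooth. Convex examples show that the list is optimal. We also treat $\mathcal C^p$ and analytic projections, and we estimate the size of the singular set when the projection is smooth off the set.

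*Keywords:* Distance function; Metric projection; Nonconvex body; Prox-regular set; Hölder regularity; Finite type

## 1. Introduction

Let $K$ be a closed convex set with nonempty interior in a Hilbert space $X$. In 1973, R. B. Holmes [8] proved that if $\operatorname{bd}K$ is a $\mathcal C^{p+1}$-submanifold at $x_0$, then the metric projection $P_K$ is of class $\mathcal C^p$ near the open normal ray issuing from $x_0$. R. Correa, D. Salas and L. Thibault [3] extended this to prox-regular bodies. The converse is false. S. Fitzpatrick and R. R. Phelps [7] gave counterexamples, and showed that smoothness of the boundary amounts to two conditions:

(i) $P_K$ is of class $\mathcal C^p$ near a point $u$ of the ray;

(ii) $DP_K(u)$ is invertible on the hyperplane orthogonal to the ray.

Salas and Thibault [17] carried this characterization over to prox-regular bodies.

Our question is: *which singularities of the boundary are compatible with* (i) *alone?* One might expect mild singularities to be the easiest for the projection to hide. The opposite is true. The projection onto $\{(z,y)\in\mathbb R^2:y\le-|z|^{4/3}\}$ is analytic off the set, while the projection onto the more regular body $\{y\le-|z|^{3/2}\}$ is not even $\mathcal C^2$ off the set.

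For prox-regular sets satisfying (i), Theorem 2.3 lists the possible rates of approximation of the supporting half-space, and Theorem 2.4 shows that the list is optimal. As a consequence, for a body with $\mathcal C^{1,\gamma}$ boundary, condition (ii) can be dropped when
$$\gamma=1\ \ (p=1),\qquad \gamma\ge\tfrac12\ \ (p=2),\qquad \gamma>\tfrac13\ \ (p\ge3),$$
and none of these ranges can be enlarged. The proof has three steps:

1. Near the ray, $P_S$ is the gradient of Asplund's convex function $\frac12(\|\cdot\|^2-d_S^2)$ (see [1]). We restrict this function to a hyperplane orthogonal to the ray.
2. A smooth convex function on a Hilbert space either grows from its minimum exactly like an even power, or is flat along a sequence of directions. No compactness is needed.
3. In the first case, a Legendre transform produces a hypersurface in $S$, and prox-regularity shows that locally there is no other boundary.

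Step 2 adapts an idea from the finite-dimensional theory of convex hypersurfaces of finite type, due to Bruna, Nagel and Wainger [2] and Schulz [18]. Step 3 uses the classical duality between uniform convexity and smoothness [19]. For plane convex curves, the exponents can be read off from the order of vanishing of the radius of curvature, and $4/3$ is familiar from the parallel curves of an ellipse. Fractional thresholds of a related origin appear in Kiselman's work on vector sums [9].

Other converse results concern different situations. Those of Poly and Raby [14], Salas and Thibault [16] and Salas [15] assume smoothness of $d_S^2$ on a full neighborhood of a point of $S$. Nikolov and Thomas [12] assume differentiability of the signed distance across the boundary. Crasta and Fragalà [4] assume regularity only off the set, but for planar sets with empty interior.

Section 2 fixes the notation and states the two main theorems. Section 3 contains auxiliary results. Theorem 2.3 and its corollaries are proved in Section 4, and Theorem 2.4 in Section 5. Section 6 deals with the size of the singular set, and Section 7 contains some comments.

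## 2. Prox-regularity, flatness and problem formulation

Throughout, $X$ is a real Hilbert space of dimension at least $2$ and $S\subset X$ is nonempty and closed. We write $B(x,\sigma)$ and $B[x,\sigma]$ for open and closed balls, $d_S$ for the distance function, $P_S(u)$ for the nearest point to $u$ in $S$ when it exists and is unique, and $\Pi_Z$ for the orthogonal projection onto a closed subspace $Z$. The proximal normal cone $N^P(S;x)$ is the convex cone of those $\zeta$ for which $x$ is a nearest point to $x+t\zeta$ for some $t>0$. A *convex body* is a closed convex proper subset of $X$ with nonempty interior.

The order $p$ is a positive integer, $\infty$, or $\omega$ (real-analytic). In the last two cases $p+1=p$, and $q\le p$ holds for every integer $q$. We write $a(\rho)\asymp b(\rho)$ if $a/b$ stays between two positive constants for small $\rho>0$.

**Definition 2.1.** Given reals $r,\alpha>0$, the set $S$ is *$(r,\alpha)$-prox-regular at* $x_0\in S$ if, for all $x\in S\cap B(x_0,\alpha)$ and $\zeta\in N^P(S;x)$,
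$$\langle\zeta,x'-x\rangle\le\frac{\|\zeta\|}{2r}\|x'-x\|^2\qquad\text{for all }x'\in S.\tag{1}$$
It is *prox-regular at* $x_0$ if this holds for some $r,\alpha$.

We will use the following properties of such a set. The first is taken from [11,13], see [3, Theorem 2.3].

**(P1)** The set $W=\{x+\zeta: x\in S\cap B(x_0,\alpha),\ \zeta\in N^P(S;x),\ \|\zeta\|<r\}$ is open. On $W$, the mapping $P_S$ is well defined and continuous, and $P_S(x+\zeta)=x$. On $W\setminus S$, one has $\nabla(\frac12d_S^2)(u)=u-P_S(u)$.

**(P2)** If $x_j\to x_0$, $\zeta_j\in N^P(S;x_j)$ and $\zeta_j\to\zeta$, then $\zeta\in N^P(S;x_0)$. This follows by passing to the limit in (1).

**(P3)** Every $x\in\operatorname{bd}S$ near $x_0$ is a limit of points of $S$ having a unit proximal normal. Indeed, take $P_S(v_j)$ with $v_j\notin S$ and $v_j\to x$.

**Definition 2.2.** Let $x_0\in S$, let $\nu$ be a unit vector and let $Z=\nu^\perp$. The *flatness defect* of $S$ at $(x_0,\nu)$ is
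$$\delta(\rho):=\sup\{d_S(x_0+w):\ \|w\|\le\rho,\ \langle w,\nu\rangle\le0\}.$$
We say that $S$ is a *$\mathcal C^{p+1}$-body* (resp. *$\mathcal C^{1,\gamma}$-body*) *at $x_0$ with normal $\nu$* if it coincides near $x_0$ with
$$\{x_0+z+y\nu:\ z\in Z,\ y\le f(z)\}$$
for a function $f$ of that class near $0\in Z$, with $f(0)=0$ and $\nabla f(0)=0$.

Always $0\le\delta(\rho)\le\rho$. For a $\mathcal C^{1,\gamma}$-body, replacing $y$ by $\min\{y,f(z)\}$ gives, for small $\rho$,
$$\delta(\rho)\le\sup_{\|z\|\le\rho}|f(z)|=O(\rho^{1+\gamma}).\tag{2}$$

Our standing hypothesis is the following. It does not require $S$ to have interior points.

**(H$_p$)** *$S$ is $(r,\alpha)$-prox-regular at $x_0$, the vector $\nu\in N^P(S;x_0)$ has norm one, and $P_S$ is of class $\mathcal C^p$ near $u_0:=x_0+t\nu$ for some $t\in\,]0,r[$.*

**Theorem 2.3.** *Under* (H$_p$), *exactly one of the following holds.*

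(a) *$S$ is a $\mathcal C^{p+1}$-body at $x_0$ with normal $\nu$.*

(b) *For some odd integer $m$ with $3\le m\le p$, the set $S$ is a $\mathcal C^{1,1/m}$-body at $x_0$ with normal $\nu$, and $\delta(\rho)\asymp\rho^{1+1/m}$.*

(c) *$\delta(\rho)/\rho^{1+1/q}\to+\infty$ as $\rho\downarrow0$, for every positive integer $q\le p$.*

*If $p=\omega$, then in case* (c) *one has $\delta(\rho)\asymp\rho$.*

When $S$ is convex, $\delta$ is a convex function. The next theorem therefore shows that, for convex bodies and $p\ne\omega$, there is no further restriction on $\delta$ at a singular point, up to constants.

**Theorem 2.4.** *Let $\nu\in X$ be a unit vector. In each case below there is a convex body $K$, with $0\in K$ and $\nu\in N^P(K;0)$, having the stated properties, where $\delta$ is the defect of $K$ at $(0,\nu)$.*

(a) *Given an odd integer $m\ge1$: $P_K$ is analytic on $X\setminus K$ and $\delta(\rho)\asymp\rho^{1+1/m}$.*

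(b) *Given $p\ne\omega$ and a convex function $\theta:[0,+\infty[\,\to[0,+\infty[$ with $\theta(0)=0$ and $\theta(\rho)/\rho^{1+1/q}\to+\infty$ as $\rho\downarrow0$ for all positive integers $q\le p$: $P_K$ is of class $\mathcal C^p$ on $X\setminus K$ and, for some $c>0$,*
$$c\,\theta(\rho/2)\le\delta(\rho)\le\theta(\rho)\qquad(0<\rho\le1).$$

(c) *If $\dim X=\infty$: $P_K$ is analytic on $X\setminus K$ and $\delta(\rho)\asymp\rho$.*

The assumption $\dim X=\infty$ in (c) is necessary, by Corollary 4.6.

## 3. Properties of normal vectors and of smooth convex functions

We first show that flatness at $x_0$ controls the normals at nearby points. For a closed convex cone $\Gamma$, we denote its negative polar by $\Gamma^o$.

**Lemma 3.1.** *Let $S$ be prox-regular at $x_0$, and let $\Gamma$ be a closed convex cone such that*
$$e(\rho):=\sup\{d_S(x_0+w):w\in\Gamma,\ \|w\|\le\rho\}=o(\rho).$$
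*If $x_j\to x_0$ in $S$ and $\zeta_j\in N^P(S;x_j)$ are unit vectors, then $d_{\Gamma^o}(\zeta_j)\to0$.*

*In particular, if $x_0\in\operatorname{bd}S$ and the defect at $(x_0,\nu)$ is $o(\rho)$ for some unit vector $\nu$, then $N^P(S;x_0)=\mathbb R_+\nu$.*

**Proof.** Assume $x_0=0$ and fix $\rho\in\,]0,1]$. For $w\in\Gamma$ with $\|w\|\le\rho$, choose $x'\in S$ with $\|x'-w\|\le e(\rho)+\rho^2$. Then $\|x'\|\le3\rho$, and (1) gives, for large $j$,
$$\langle\zeta_j,w\rangle\le\frac{(3\rho+\|x_j\|)^2}{2r}+\|x_j\|+e(\rho)+\rho^2 .$$
By Moreau's decomposition, the supremum of the left side over these $w$ is $\rho\,d_{\Gamma^o}(\zeta_j)$. Hence
$$\limsup_j d_{\Gamma^o}(\zeta_j)\le\frac{e(\rho)}\rho+\Big(1+\frac9{2r}\Big)\rho,$$
and we let $\rho\downarrow0$.

For the last assertion, take $\Gamma=\{w:\langle w,\nu\rangle\le0\}$, so that $\Gamma^o=\mathbb R_+\nu$ and $\zeta_j\to\nu$. By (P3) and (P2), $\nu\in N^P(S;x_0)$. Taking constant sequences shows that there is no other unit normal. □

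In the rest of this section, $Z\ne\{0\}$ is a Hilbert space and $g$ is a convex function of class $\mathcal C^{p+1}$ on a ball around $0\in Z$, with $g(0)=0$ and $\nabla g(0)=0$. For integers $1\le q\le p$, put
$$a_j(h,e):=\frac{D^jg(h)(e,\dots,e)}{j!},\qquad I_q:=\inf_{\|e\|=1}\sum_{j=2}^{q+1}|a_j(0,e)|,\qquad \mu(s):=\inf_{\|e\|=1}g(se).$$
The *type* of $g$ is the least $q\le p$ with $I_q>0$, if there is one.

**Lemma 3.2.** (a) *If $g$ has type $m$, then $m$ is odd, $\mu(s)=O(s^{m+1})$, and there are $c,\sigma>0$ such that*
$$g(h')\ge g(h)+\langle\nabla g(h),h'-h\rangle+c\|h'-h\|^{m+1}\qquad\text{for all }h,h'\in B[0,\sigma].\tag{3}$$

(b) *If $g$ has no type, then $\mu(s)=o(s^{q+1})$ for every positive integer $q\le p$. If moreover $p=\omega$, then $\mu(s)=0$ for all small $s>0$.*

**Proof.** Let $q\le p$ and $\varepsilon>0$. By Taylor's formula and the continuity of $D^{q+1}g$ at $0$, there is $\sigma\in\,]0,1/2]$ such that, for $\|h\|\le\sigma$, $|s|\le2\sigma$ and $\|e\|=1$,
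$$\Big|g(h+se)-g(h)-s\langle\nabla g(h),e\rangle-\sum_{j=2}^{q+1}a_j(h,e)s^j\Big|\le\varepsilon|s|^{q+1}.\tag{4}$$

(b) Taking $h=0$ in (4) gives $0\le\mu(s)\le I_q+\varepsilon s^{q+1}=\varepsilon s^{q+1}$ for $0<s\le2\sigma$. If $g$ is analytic, it is the sum of its Taylor series on a ball $B(0,R)$ with $R\le1$, and we may assume that $|a_j(0,e)|\le MR^{-j}$ for all unit vectors $e$. For $0<s<R$ we get
$$\mu(s)\le I_q+M\sum_{j>q+1}(s/R)^j ,$$
and the right side tends to $0$ as $q\to\infty$.

(a) By equivalence of norms on polynomials, there is $\kappa\in\,]0,1]$ such that
$$\max_{0\le\tau\le1}\Big|\sum_{j=2}^{m+1}b_j\tau^j\Big|\ge\kappa\sum_{j=2}^{m+1}|b_j|\qquad\text{for all reals }b_j .$$
Apply (4) with $q=m$ and $\varepsilon=\kappa I_m/4$. Shrink $\sigma$ so that $\sum_{j=2}^{m+1}|a_j(h,e)|\ge I_m/2$ whenever $\|h\|\le\sigma$ and $\|e\|=1$.

By minimality of $m$, there are unit vectors $e_i$ with $a_j(0,e_i)\to0$ for $2\le j\le m$. We may assume that $a_{m+1}(0,e_i)\to a$, and then $|a|\ge I_m>\varepsilon$. By (4),
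$$0\le\limsup_i g(se_i)\le as^{m+1}+\varepsilon|s|^{m+1}\qquad(|s|\le2\sigma).$$
Since $s$ may have either sign, $m+1$ is even. The same inequality gives $\mu(s)=O(s^{m+1})$.

Now fix $\|h\|\le\sigma$ and $\|e\|=1$. The function $\psi(s):=g(h+se)-g(h)-s\langle\nabla g(h),e\rangle$ is convex with $\psi(0)=\psi'(0)=0$, so it is nonnegative and nondecreasing on $[0,2\sigma]$. For $s$ in this interval,
$$\psi(s)=\max_{0\le\tau\le1}|\psi(\tau s)|\ge\kappa\sum_{j=2}^{m+1}|a_j(h,e)|s^j-\varepsilon s^{m+1}\ge\frac{\kappa I_m}4s^{m+1}.$$
This is (3). □

**Lemma 3.3.** *Let $g$ have type $m$, let $c,\sigma$ satisfy* (3), *and put $\eta:=c\sigma^m$. For each $z\in B(0,\eta)$ there is a unique $H(z)\in B[0,\sigma]$ with $\nabla g(H(z))=z$. The mapping $H$ is Hölder continuous with exponent $1/m$, and it is the gradient of*
$$g^*(z):=\langle z,H(z)\rangle-g(H(z)).$$
*If $m=1$, then $g^*$ is of class $\mathcal C^{p+1}$.*

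**Proof.** The continuous convex function $g-\langle z,\cdot\rangle$ attains its minimum on the weakly compact ball $B[0,\sigma]$. It vanishes at $0$, and by (3) it is positive on the boundary sphere. So a minimizer is interior, and it solves $\nabla g(h)=z$. Adding (3) to the same inequality with $h,h'$ exchanged gives
$$2c\|h-h'\|^m\le\|\nabla g(h)-\nabla g(h')\|,$$
whence uniqueness and Hölder continuity. Since $g^*(z)$ is the maximum of $\langle z,\cdot\rangle-g$ on $B[0,\sigma]$,
$$\langle z'-z,H(z)\rangle\le g^*(z')-g^*(z)\le\langle z'-z,H(z')\rangle,$$
and therefore $\nabla g^*=H$. If $m=1$, then (3) gives $D^2g\ge2c\,\mathrm{id}_Z$ on $B(0,\sigma)$, and $H$ is of class $\mathcal C^p$ by the Inverse Function Theorem. □

## 4. Regularity of bodies with smooth metric projection

Until the end of the proof of Theorem 2.3, we assume (H$_p$) with $x_0=0$. For $h\in Z:=\nu^\perp$, define
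$$g(h):=\tfrac12\|u_0+h\|^2-\tfrac12d_S^2(u_0+h)=\sup_{x\in S}\Big\{\langle u_0+h,x\rangle-\tfrac12\|x\|^2\Big\}.\tag{5}$$
The supremum is attained exactly at the nearest points to $u_0+h$. The function $g$ is convex, $g(0)=0$, and by (P1)
$$\nabla g(h)=\Pi_ZP_S(u_0+h)\qquad\text{for $h$ near }0.\tag{6}$$
Thus $g$ is of class $\mathcal C^{p+1}$ near $0$ with $\nabla g(0)=0$, and Section 3 applies to it.

The operator $DP_S(u_0)$ is the Hessian of a convex function, and it annihilates $\nu$ because $P_S$ is constant along the ray. So condition (ii) of the Introduction says precisely that $g$ has type $1$.

**Lemma 4.1.** *For all $s>0$ and all small $\rho>0$,*
$$(t+s)\,\delta(\rho)\ge s\rho-2\rho^2-\mu(s).\tag{7}$$
*Consequently, if $q\ge1$ and $\mu(s)\le Cs^{q+1}$ for small $s$, with $C>0$, then for small $\rho$*
$$2t\,\delta(\rho)\ge\tfrac12(2C)^{-1/q}\rho^{1+1/q}-2\rho^2.\tag{8}$$

**Proof.** Let $e\in Z$ be a unit vector and $x:=P_S(\rho e)$. Then $\|x-\rho e\|\le\delta(\rho)$ and $\|x\|\le2\rho$. By (5),
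$$g(se)\ge\langle t\nu+se,x\rangle-\tfrac12\|x\|^2\ge s\rho-(t+s)\delta(\rho)-2\rho^2 .$$
Taking the infimum over $e$ gives (7). For (8), choose $s=(\rho/2C)^{1/q}$, which is at most $t$ for small $\rho$. □

**Proposition 4.2.** *Suppose that $g$ has type $m$ and that $-\nu\notin N^P(S;0)$. Then $S$ is a $\mathcal C^{1,1/m}$-body at $0$ with normal $\nu$. If $m=1$, it is a $\mathcal C^{p+1}$-body.*

**Proof.** Take $\sigma$ so small that (3) and (6) hold on the ball $B[0,\sigma]$ of $Z$ and that $u_0+B[0,\sigma]\subset W\setminus S$. Let $\eta$, $H$ and $g^*$ be given by Lemma 3.3.

*Step 1: a graph contained in $S$.* For $z\in Z$ with $\|z\|<\eta$, equation (6) gives $\Pi_ZP_S(u_0+H(z))=z$. Hence
$$P_S(u_0+H(z))=z+f(z)\nu$$
for a continuous function $f$ with $f(0)=0$. This point attains the supremum in (5) for $h=H(z)$, so
$$g(H(z))=tf(z)+\langle H(z),z\rangle-\tfrac12\|z\|^2-\tfrac12f(z)^2 .$$
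Equivalently, $(t-f(z))^2=t^2+2g^*(z)-\|z\|^2$. Shrinking $\eta$ so that $|f|<t/2$, we obtain
$$f(z)=t-\sqrt{t^2+2g^*(z)-\|z\|^2},\qquad\nabla f(z)=\frac{z-H(z)}{t-f(z)} .$$
Thus $f$ is of class $\mathcal C^{1,1/m}$ with $\nabla f(0)=0$, and it is of class $\mathcal C^{p+1}$ if $m=1$. Its graph $\Sigma:=\{z+f(z)\nu:\|z\|<\eta\}$ lies in $S$.

*Step 2: nearby unit normals are close to $\nu$.* Let $x_j\to0$ in $S$, with unit normals $\zeta_j$. Since $\Sigma\subset S$, Lemma 3.1 applies with $\Gamma=Z$, so the distance from $\zeta_j$ to $\mathbb R\nu$ tends to $0$. By (P2), no subsequence converges to $-\nu$. Therefore $\zeta_j\to\nu$.

*Step 3: near $0$, the boundary lies in $\Sigma$.* Let $x\in S$ have a unit normal $\zeta$, and put
$$\tau:=\frac{t-\langle x,\nu\rangle}{\langle\zeta,\nu\rangle},\qquad h:=x+\tau\zeta-u_0\in Z .$$
By Step 2, if $x$ is close enough to $0$, then $\tau$ is well defined, $0<\tau<r$ and $\|h\|<\sigma$, whatever the choice of $\zeta$. Then $P_S(u_0+h)=x$ by (P1), and $\nabla g(h)=\Pi_Zx$ by (6). Hence $h=H(\Pi_Zx)$ and $x\in\Sigma$. By (P3) and the continuity of $f$, every boundary point close to $0$ belongs to $\Sigma$.

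*Step 4: $S$ fills the lower side.* Choose $\beta>0$ so small that $|f(z)|<\beta$ for $\|z\|<\beta$, and that
$$Q:=\{z+y\nu:\ z\in Z,\ \|z\|<\beta,\ |y|<\beta\}$$
satisfies $Q\cap\operatorname{bd}S\subset\Sigma$. The connected sets $Q^\pm:=\{z+y\nu\in Q:\pm(y-f(z))>0\}$ do not meet $\operatorname{bd}S$. So each of them is either contained in $S$ or disjoint from $S$. Since $s\nu\notin S$ for small $s>0$, we have $Q^+\cap S=\emptyset$.

Suppose that also $Q^-\cap S=\emptyset$. For small $s>0$, the point $-s\nu$ is then outside $S$, and $P_S(-s\nu)=z_s+f(z_s)\nu$ with $\|z_s\|\le2s$. The normal $-s\nu-P_S(-s\nu)$ has $\nu$-component $-s-f(z_s)=-s+o(s)<0$. This contradicts Step 2. Hence $Q^-\subset S$, which completes the proof. □

**Proof of Theorem 2.3.** In case (a), $\delta(\rho)=O(\rho^2)$ by (2). The three cases therefore exclude one another.

If $-\nu\in N^P(S;0)$, then $d_S(-\rho\nu)=\rho$ for $\rho<r$. So $\delta(\rho)=\rho$ and (c) holds.

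If $g$ has no type, then by Lemma 3.2(b), inequality (8) applies for each $q\le p$ with $C$ arbitrarily small. This gives (c). If moreover $p=\omega$, we fix $s>0$ with $\mu(s)=0$, and (7) gives $\delta(\rho)\asymp\rho$.

In the remaining case, $g$ has an odd type $m\le p$ and Proposition 4.2 applies. If $m=1$, we obtain (a). If $m\ge3$, then $\delta(\rho)=O(\rho^{1+1/m})$ by (2). The reverse bound follows from Lemma 3.2(a) and (8) with $q=m$, since $\rho^2=o(\rho^{1+1/m})$. This is (b). □

The first consequence requires flatness only at one point, and only along one sequence of scales.

**Corollary 4.3.** *Assume* (H$_p$). *Suppose that either*

- *$p\le2$ and $\liminf_{\rho\downarrow0}\delta(\rho)/\rho^{1+1/p}<+\infty$, or*
- *$p\ge3$ and $\liminf_{\rho\downarrow0}\delta(\rho)/\rho^{4/3}=0$.*

*Then $S$ is a $\mathcal C^{p+1}$-body at $x_0$.*

**Proof.** Either assumption excludes cases (b) and (c) of Theorem 2.3. □

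We can now state the converse of Holmes' theorem without an invertibility condition.

**Corollary 4.4.** *Let $p$ be finite. Let $S$ be $(r,\alpha)$-prox-regular at $x_0$ and a $\mathcal C^{1,\gamma}$-body at $x_0$ with normal $\nu$, where $\gamma\ge1/p$ if $p\le2$, and $\gamma>1/3$ if $p\ge3$. The following are equivalent:*

(i) *$\operatorname{bd}S$ is a $\mathcal C^{p+1}$-submanifold at $x_0$;*

(ii) *$P_S$ is of class $\mathcal C^p$ near every point of $\{x_0+t\nu:0<t<r\}$;*

(iii) *$P_S$ is of class $\mathcal C^p$ near one point of this segment.*

**Proof.** By (2) and Lemma 3.1, $N^P(S;x_0)=\mathbb R_+\nu$. The implication (i)⇒(ii) is [3, Theorem 2.4], and (ii)⇒(iii) is trivial. Finally, (iii)⇒(i) follows from (2) and Corollary 4.3. □

**Remark 4.5.** Assume (H$_p$) with $X=\mathbb R^n$ and $p\ge3$. The conclusion of Corollary 4.3 also holds if $S$ is represented as in Definition 2.2 by a function $f\in W^{2,3(n-1)/2}$. Indeed, Morrey's inequality then gives $\sup_{\|z\|\le\rho}|f(z)|=o(\rho^{4/3})$.

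Analyticity of the projection off the set imposes more.

**Corollary 4.6.** *Let $S$ be prox-regular at $x_0$, and let $P_S$ be analytic on $U\setminus S$ for some open neighborhood $U$ of $x_0$. Then $N^P(S;x_0)$ is a vector subspace or a ray. If it is a ray and $\dim X<\infty$, then case* (c) *of Theorem 2.3 does not occur.*

*In particular, a convex body $K\subset\mathbb R^n$ whose projection is analytic on $\mathbb R^n\setminus K$ is, at each boundary point, a $\mathcal C^{1,1/m}$-body for some odd $m$.*

**Proof.** Let $x_0=0$ and $N:=N^P(S;0)$, a convex cone which is closed by (P2). Fix $t\in\,]0,r[$ with $B[0,t]\subset U$. If $N$ does not contain two independent vectors, it is $\{0\}$, a ray or a line.

Otherwise, let $L$ be any plane spanned by two vectors of $N$. If $L\not\subset N$, then $N$ meets the circle of radius $t$ in $L$ in a nondegenerate closed proper arc. Near an endpoint of this arc, $P_S$ is analytic along the circle, and it vanishes on the arc. So it vanishes beyond the endpoint too. But $P_S(w)=0$ implies $w\in N$, a contradiction. Hence $L\subset N$ for every such $L$, which gives $N=-N$. Thus $N$ is a subspace.

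Suppose now that $N=\mathbb R_+\nu$ and $\dim X<\infty$. If $g$ had no type, Lemma 3.2(b) and compactness would give $g(se)=0$ for some $s>0$ and some unit $e\in Z$. The supremum in (5) would then be attained at $x=0$, so that $t\nu+se\in N$, which is false. So $g$ has a type, and Proposition 4.2 and (2) exclude case (c).

Finally, the normal cone of a convex body at a boundary point is nonzero and contains no line, so it must be a ray. □

## 5. Singular convex bodies with smooth metric projection

All our examples come from one construction. Fix a unit vector $\nu$ and put $Z=\nu^\perp$.

**Proposition 5.1.** *Let $G:Z\to[0,+\infty[$ be convex and of class $\mathcal C^{p+1}$, with $G(0)=0$ and $G(\xi)/\|\xi\|\to+\infty$ as $\|\xi\|\to\infty$. Let $G^*$ be its Fenchel conjugate, and set*
$$K_G:=\{z+y\nu:\ z\in Z,\ y\le-G^*(z)\},\qquad F(\rho):=\sup_{\|z\|\le\rho}G^*(z).$$
*Then:*

(a) *$K_G$ is a convex body, $\nu\in N^P(K_G;0)$, and $P_{K_G}$ is of class $\mathcal C^p$ on $X\setminus K_G$;*

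(b) *for some $c>0$, the defect at $(0,\nu)$ satisfies $cF(\rho)\le\delta(\rho)\le F(\rho)$ for $0<\rho\le1$;*

(c) *if $D^2G(\xi)$ is not invertible, then $K_G$ is not a $\mathcal C^2$-body at the boundary point lying over $\nabla G(\xi)$.*

**Proof.** (a) The function $G^*$ is convex, nonnegative and bounded on bounded sets, hence Lipschitz on bounded sets, and $G^*(0)=0$. So $K:=K_G$ is a convex body with normal $\nu$ at $0$. Recall that $\xi\in\partial G^*(z)$ if and only if $z=\nabla G(\xi)$. The pairs formed by a boundary point and a nonzero normal at that point are therefore exactly
$$x(\xi):=\nabla G(\xi)+\big(G(\xi)-\langle\xi,\nabla G(\xi)\rangle\big)\nu\quad\text{and}\quad\lambda(\xi+\nu),\qquad\xi\in Z,\ \lambda>0 .$$
Consequently, $\Psi(\xi,\lambda):=x(\xi)+\lambda(\xi+\nu)$ is a $\mathcal C^p$ bijection from $Z\times\,]0,+\infty[$ onto $X\setminus K$, and $P_K(\Psi(\xi,\lambda))=x(\xi)$. With $A:=D^2G(\xi)\ge0$,
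$$D\Psi(\xi,\lambda)(v,b)=(A+\lambda\,\mathrm{id})v+b\xi+\big(b-\langle A\xi,v\rangle\big)\nu .$$
The block $A+\lambda\,\mathrm{id}$ is invertible, and its Schur complement is $1+\langle A\xi,(A+\lambda\,\mathrm{id})^{-1}\xi\rangle\ge1$. So $\Psi$ is a $\mathcal C^p$-diffeomorphism, and (a) follows.

(b) The upper bound is obtained as in (2). The function $z+y\nu\mapsto y+G^*(z)$ is nonpositive on $K$ and Lipschitz on $B[0,2]$, say with constant $L$. Comparing its values at $z$ and $P_K(z)$ gives $G^*(z)\le L\,d_K(z)$ for $z\in Z$ with $\|z\|\le1$. This is the lower bound.

(c) Suppose that $K$ is a $\mathcal C^2$-body at $x(\xi)$. Its normal $\xi+\nu$ is not in $Z$, so $G^*$ is of class $\mathcal C^2$ near $\nabla G(\xi)$ by the Implicit Function Theorem. Differentiating $\nabla G^*\circ\nabla G=\mathrm{id}$ shows that the symmetric operator $D^2G(\xi)$ has a left inverse. It is then invertible. □

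**Proof of Theorem 2.4.** (a) Take the polynomial $G(\xi)=\|\xi\|^{m+1}/(m+1)$. Then $G^*(z)=\frac m{m+1}\|z\|^{1+1/m}$.

(b) Adding $\max\{\rho-1,0\}^2$ to $\theta$, we may assume that
$$\theta^*(s):=\sup_{\rho\ge0}\{s\rho-\theta(\rho)\}$$
is finite for $s\ge0$. It is convex, nondecreasing and superlinear, with $\theta^*(0)=0$.

Let $q\le p$ and $M>0$, and choose $\rho_M>0$ with $\theta(\rho)\ge M\rho^{1+1/q}$ on $[0,\rho_M]$. If $s\le\theta(\rho_M)/\rho_M$, then convexity gives $s\rho\le\theta(\rho)$ for $\rho\ge\rho_M$. Hence $\theta^*(s)\le M^{-q}s^{q+1}$ for such $s$. This shows that $\theta^*(s)=o(s^{q+1})$.

Choose a smooth $\chi\ge0$ with support in $]1,2[$ and integral $1$, and put
$$\varphi(s):=\int\theta^*(s\tau)\chi(\tau)\,d\tau,\qquad G(\xi):=\varphi(\|\xi\|).$$
The function $\varphi$ is convex and nondecreasing, and $\theta^*(s)\le\varphi(s)\le\theta^*(2s)$. Writing $\varphi(s)=s^{-1}\int\theta^*(v)\chi(v/s)\,dv$, we see that $\varphi$ is smooth for $s>0$, with $|\varphi^{(j)}(s)|\le C_j\theta^*(2s)s^{-j}$. Thus $G$ is convex and smooth off $0$, and
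$$\|D^jG(\xi)\|=o(\|\xi\|^{q+1-j})\quad\text{as }\xi\to0,\qquad0\le j\le q+1.$$
It follows that $G$ is of class $\mathcal C^{p+1}$ on $Z$. Conjugating the bounds on $\varphi$ gives $\theta(\|z\|/2)\le G^*(z)\le\theta(\|z\|)$, and Proposition 5.1 concludes.

(c) Choose an injective bounded operator $\Lambda$ on $Z$ and unit vectors $e_i$ with $\Lambda e_i\to0$; a diagonal operator will do. Put
$$b(\xi):=\|\xi\|^2-1,\qquad G(\xi):=b(\xi)+\sqrt{b(\xi)^2+\|\Lambda\xi\|^2}.$$
The expression under the root never vanishes, so $G$ is analytic. The function $(b,v)\mapsto b+\sqrt{b^2+\|v\|^2}$ is convex and nondecreasing in $b$, so $G$ is convex. Moreover, $G(0)=0$ and $G\ge2\max\{b,0\}$, so Proposition 5.1 applies. Since
$$G^*(\rho e_i)\ge\rho-G(e_i)=\rho-\|\Lambda e_i\|,$$
we have $F(\rho)\ge\rho$, and hence $\delta(\rho)\asymp\rho$. □

**Remark 5.2.** The ranges of $\gamma$ in Corollary 4.4 are optimal. For $p\ge3$, use (a) above with $m=3$. For $p\le2$ and $0<\gamma<1/p$, the function $G(\xi)=\|\xi\|^{1+1/\gamma}$ is of class $\mathcal C^{p+1}$, and $G^*$ is a positive multiple of $\|z\|^{1+\gamma}$.

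## 6. Size of the singular set

For a given $p$, we call $x\in\operatorname{bd}S$ *regular* if $S$ is a $\mathcal C^{p+1}$-body at $x$, and *singular* otherwise. We use two classical theorems.

- (Edelstein [5].) In a Hilbert space, the points having a nearest point in a given nonempty closed set are dense.
- (Federer [6, Theorem 3.4.3].) If $\Phi$ is a $\mathcal C^p$ mapping from an open subset of $\mathbb R^k$ into $\mathbb R^n$, with $p$ finite, and $l<k$, then $\Phi(\{\operatorname{rank}D\Phi\le l\})$ is null for the Hausdorff measure $\mathcal H^{l+(k-l)/p}$.

**Theorem 6.1.** *Let $U\subset X$ be open, and let $P_S$ be well defined and of class $\mathcal C^p$ on $U\setminus S$.*

(a) *The regular points in $U$ form a relatively open and dense subset of $U\cap\operatorname{bd}(\operatorname{int}S)$.*

(b) *If $X=\mathbb R^n$ and $p$ is finite, the singular points $x\in U$ at which $N^P(S;x)$ is not a vector subspace form an $\mathcal H^{n-2+1/p}$-null set. For a convex body, these are all the singular points in $U$.*

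**Proof.** On $U\setminus S$, the mapping $P_S$ is a continuous selection of the subdifferential of the convex function $\frac12(\|\cdot\|^2-d_S^2)$. So $d_S$ is of class $\mathcal C^1$ there. By [13] (see [3, Theorem 2.2]), this implies that $S$ is prox-regular at each point of $U\cap S$. Hence (H$_p$) holds at each such point, for each unit normal and all small $t$.

(a) Regular points belong to $\operatorname{bd}(\operatorname{int}S)$, and they form a relatively open set by the Implicit Function Theorem. Let $x\in U\cap\operatorname{bd}(\operatorname{int}S)$. By Edelstein's theorem, there are points $v\in\operatorname{int}S$, arbitrarily close to $x$, having a nearest point $x_0$ in $X\setminus\operatorname{int}S$. Put $R:=\|x_0-v\|\le\|x-v\|$. Then $x_0$ is a boundary point of $S$ close to $x$, and $B[v,R]\subset S$.

With $\nu:=(x_0-v)/R$, this inclusion gives $\delta(\rho)\le\rho^2/(2R)$. By Lemma 3.1, $\nu\in N^P(S;x_0)$, and by Corollary 4.3, $x_0$ is regular.

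(b) Let $x$ be a point of the set in question. Choose a unit $\nu\in N^P(S;x)$ with $-\nu\notin N^P(S;x)$. For some arbitrarily small $t>0$, the point $u=x+t\nu$ lies on one of the countably many hyperplanes $Y$ obtained by giving one coordinate a rational value.

Since $x$ is singular, Proposition 4.2 shows that the corresponding function $g$ does not have type $1$. So $DP_S(u)$ is not invertible on $\nu^\perp$. It also annihilates $\nu$, so its rank is at most $n-2$. It remains to apply Federer's theorem to the restriction of $P_S$ to each $Y\cap(U\setminus S)$, with $k=n-1$ and $l=n-2$. □

The exponent in (b) is optimal. In infinite dimensions, in the spirit of Kupka's counterexample to Sard's theorem [10], the singular set need not be negligible in the Gaussian sense.

**Proposition 6.2.** (a) *For $n\ge2$ and finite $p$, there is a convex body in $\mathbb R^n$, with $\mathcal C^p$ projection off the body, whose singular set has Hausdorff dimension $n-2+1/p$.*

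(b) *There is a convex body in $\ell^2\times\mathbb R$, with $\mathcal C^\infty$ projection off the body, whose singular set projects onto a subset of $\ell^2$ of positive measure for some nondegenerate Gaussian measure.*

**Proof.** (a) We use the standard Cantor construction of large sets of critical values. Build $E\subset[0,1]$ by removing, at stage $k\ge1$, a central open interval of length $\ell_k=2^{-k}k^{-2}$ from each of the $2^{k-1}$ remaining intervals. Let $\chi$ be smooth, positive on $]0,1[$ and zero elsewhere. Define $G_1:\mathbb R\to\mathbb R$ by $G_1(0)=G_1'(0)=0$ and
$$G_1''(s)=d_{[0,1]}(s)^{2p}+\sum_{k\ge1}\ \sum_{]a,a+\ell_k[}k^{-1}\ell_k^{\,p-1}\chi\Big(\frac{s-a}{\ell_k}\Big),$$
where the inner sum runs over the intervals removed at stage $k$. These intervals are disjoint, and the terms of stage $k$ have $\mathcal C^{p-1}$-norm $O(1/k)$. So $G_1$ is convex and of class $\mathcal C^{p+1}$, and $G_1''=0$ on $E$.

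The images under $G_1'$ of the $2^k$ intervals left at stage $k$ are separated by distances at least $c\,k^{-1}\ell_k^{\,p}=c\,2^{-kp}k^{-2p-1}$. Giving each of them mass $2^{-k}$, the mass distribution principle yields $\dim G_1'(E)\ge1/p$.

Now take $G(\xi_1,\xi')=G_1(\xi_1)+\frac12\|\xi'\|^2$ on $\mathbb R\times\mathbb R^{n-2}$. By Proposition 5.1(c), all boundary points of $K_G$ over $G_1'(E)\times\mathbb R^{n-2}$ are singular. This gives the lower bound on the dimension, and Theorem 6.1(b) gives the upper bound.

(b) Let $\Lambda=\operatorname{diag}(1/i)$ on $Z=\ell^2$. Let $\chi\not\equiv0$ be a smooth convex function on $\mathbb R$ vanishing on $]-\infty,1]$, and put
$$G(\xi)=\tfrac12\langle\Lambda\xi,\xi\rangle+\chi(\|\xi\|^2).$$
For $\|\xi\|<1$, we have $\nabla G(\xi)=\Lambda\xi$, and $D^2G(\xi)=\Lambda$ is not invertible. So all boundary points of $K_G$ over $\Lambda(B(0,1))$ are singular.

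Let $\xi=(2^{-i}\gamma_i)_{i\ge1}$, where the $\gamma_i$ are independent standard Gaussian variables. Since $\mathbb E\|\xi\|^2=1/3$, the set $\Lambda(B(0,1))$ has measure at least $2/3$ for the law of $\Lambda\xi$. □

## 7. Final comments

Prox-regularity cannot be omitted from the local statements. Remove from the half-space $\{\langle\cdot,\nu\rangle\le0\}$ the open balls $B(-2^{-k}\nu,8^{-k})$, $k\ge1$. The projection onto the resulting set is linear on $\{\langle\cdot,\nu\rangle>0\}$, and $\delta(\rho)=O(\rho^3)$, yet the boundary is not a submanifold at $0$. On the other hand, the proof of Theorem 6.1 shows that prox-regularity is automatic when the projection is smooth on $U\setminus S$ for a neighborhood $U$ of $x_0$.

Theorem 2.3 does not depend on the dimension, but the analytic case does. For convex bodies with analytic projection off the body, Corollary 4.6 and Theorem 2.4 show that the possible orders of $\delta$ at singular points are exactly
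$$\rho^{4/3},\ \rho^{6/5},\ \rho^{8/7},\ \dots$$
in finite dimensions, and that exactly one further order, $\rho$, appears in infinite dimensions. At a point of that last kind the normal cone is still a single ray, but the boundary is not Fréchet differentiable.

We have not characterized the singular sets themselves. By Theorem 6.1(a), the singular set of a convex body with smooth projection off the body is closed and nowhere dense in the boundary. We do not know which such sets occur in $\ell^2$, nor whether the example of Proposition 6.2(b) can be made analytic.
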